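# Collaborative Low-Rank Recovery: A Sharp Computational Threshold in Task Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative low-rank adaptation (CoLoRA) lets many users share one pair of rank-$r$ factors. Its recovery guarantee rests on a *generalized restricted isometry property* (GRIP) with constant $\delta\lesssim 1/(\sqrt r\max(\kappa^2,\gamma))$. Here $\kappa$ is a condition number, and $1/\gamma$ measures how much of the tasks survives averaging. We determine how far this requirement can be relaxed when the tasks share their subspaces exactly. The factors $\sqrt r$ and $\kappa^2$ can be removed, but $\gamma$ cannot. Recovery takes polynomial time when $\delta\gamma\le 1/3$, and under the randomized Exponential Time Hypothesis it is intractable above $2/3$. When the users' distortions are averaged in quadratic mean, the threshold as $\delta\to0$ is exactly $\delta\gamma=1$. Below it, a simple algorithm converges linearly to the shared subspaces. Above it, no polynomial-time algorithm can guarantee even a constant overlap with them, although the data determine them uniquely.

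## 1 Introduction

Restricted isometry is the standard certificate that a low-rank recovery problem is easy. For a single matrix, a small absolute constant guarantees polynomial-time recovery at every rank and condition number (Recht et al., 2010; Jain et al., 2010).

Magakyan et al. (2026) extend this framework to collaborative fine-tuning. In their linear model of CoLoRA, $k$ users measure different matrices with common row and column spaces. They introduce GRIP, which asks for isometry only on average over the users. Their analysis of alternating minimization requires GRIP of order $3r$ with

$$\delta\le 10^{-4}\,r^{-1/2}\min(\kappa^{-2},\gamma^{-1}),$$

together with fresh samples in every iteration.

The parameter $\gamma$ looks like an artifact. It enters through a spectral initialization that averages the tasks. Negating half of the tasks can make it infinite without changing their subspaces. This suggests the following question:

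> *How large can the isometry constant be before collaborative recovery becomes intractable?*

**Main contributions.**

- We give an algorithm that needs only $\delta\gamma\le1/3$, at order $O(r)$. It uses no fresh samples and no bound on $\kappa$.
- We prove that this is optimal within a factor of two among all polynomial-time algorithms, under a standard worst-case assumption. The hard tasks have identical subspaces and condition number close to one.
- For the quadratic-mean form of GRIP, the two bounds meet at $\delta\gamma=1$.

## 2 Preliminaries

### 2.1 Tasks with shared subspaces

User $i\in[k]$ has a linear map $\mathcal A_i(X)=N^{-1/2}(\langle G^i_j,X\rangle)_{j\le N}$ on $\mathbb R^{d\times d}$ and observes

$$y_i=\mathcal A_i(M_i),\qquad M_i=U^*\Lambda_iV^{*\top}.$$

The factors $U^*,V^*\in\mathbb R^{d\times r}$ have orthonormal columns, and each $\Lambda_i$ is invertible. This is the case of task similarity $\xi=1$ in Magakyan et al. (2026). With $\bar M=\frac1k\sum_iM_i$, their parameters are

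$$\kappa=\frac{\max_i\sigma_1(M_i)}{\min_i\sigma_r(M_i)},\qquad \gamma=\frac{\max_i\sigma_1(M_i)}{\sigma_r(\bar M)}.$$

We identify a subspace $U$ with an orthonormal basis and write $P_U$ for its projector. We set $U\otimes V=\{X:X=P_UXP_V\}$. For $r$-dimensional subspaces, $\operatorname{dist}(U,U^*)=\|P_{U^\perp}U^*\|_2$ and $\operatorname{sim}(U,U^*)=\|U^\top U^*\|_F/\sqrt r$. Logarithms are to base two.

### 2.2 Generalized restricted isometry

The maps satisfy **$\rho$-GRIP** with constant $\delta$ if, for all $U,V$ of dimension at most $\rho$ and all $X_1,\dots,X_k\in U\otimes V$,

$$\Big|\frac1k\sum_i\big(\|\mathcal A_iX_i\|^2-\|X_i\|_F^2\big)\Big|\le\delta\max_i\|X_i\|_F^2 .$$

Define the *defect* of user $i$ on $(U,V)$ by

$$\delta_i(U,V)=\max\big\{\,\big|\|\mathcal A_iX\|^2-1\big| : X\in U\otimes V,\ \|X\|_F=1\big\}.$$

Split the users by the sign of their extremal deviation, and apply GRIP to each group with the other $X_i$ set to zero. This gives

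$$\tfrac1k\textstyle\sum_i\delta_i(U,V)\le2\delta. \tag{1}$$

The maps satisfy **$\rho$-QGRIP** (GRIP in quadratic mean) with constant $\delta$ if $\frac1k\sum_i\delta_i(U,V)^2\le\delta^2$ for all such $U,V$. QGRIP implies GRIP with the same constant. For $k=1$, both are the usual restricted isometry property (RIP).

### 2.3 The complexity assumption

The randomized Exponential Time Hypothesis (rETH), combined with the sparsification lemma, states that no bounded-error algorithm decides 3-SAT with $n$ clauses in time $2^{o(n)}$ (Impagliazzo et al., 2001).

## 3 Alignment Against Distortion

A scalar example explains why the product $\delta\gamma$ matters. Let $\sigma$ be a random sign with small mean $\beta$. A user measures $x\mapsto wx$ with $w=\sigma-\beta$, and her task is $x=1/w$.

Her defect $|w^2-1|$ is about $2\beta$. The mean task is also about $2\beta$, so $\delta\gamma\approx1$. Yet every user observes the number $1$, and the back-projected observations $w$ average to zero. The distortion hides the mean completely.

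This example defeats one estimator. To defeat all efficient algorithms, we apply it entrywise to a matrix whose support encodes a satisfying assignment. The main difficulty is to produce nearly isometric measurements, and their exact outcomes, without knowing that support.

**Related work.**

*Isometry conditions.* Sharp single-matrix thresholds are known for convex programs and their rank-restricted versions (Cai and Zhang, 2014; Zhang, 2026). Tensor versions of RIP (Rauhut et al., 2017) do not cover our setting. Applied to user-wise measurements, they would force every user to satisfy RIP alone. We know of no earlier lower bound under GRIP.

*Shared subspaces.* Cai et al. (2026) study statistical rates for multitask learning. Agterberg (2026) gives low-degree evidence of a computational gap in common subspace estimation. Both concern random models, whereas our bound is worst-case. It is closer in spirit to the hardness of incoherent matrix completion (Hardt et al., 2014).

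*Techniques.* Manurangsi (2017) proves ETH-hardness of finding dense subgraphs. We additionally need a biclique that is isolated and is fixed by a Fourier transform, as in the extremal examples of Donoho and Stark (1989). Our reduction uses grouping and histogram guessing in the style of Lokshtanov et al. (2018) and Cygan et al. (2017). It also uses isolation in the style of Valiant and Vazirani (1986), and the inner-product estimate of Chor and Goldreich (1988). Our algorithm follows the expand-and-prune pattern of Needell and Tropp (2009) and Lee and Bresler (2010).

## 4 Theoretical Understanding of the Threshold

### 4.1 Our approach: expand and prune

Given subspaces $(U,V)$, each user computes a local fit and its back-projected residual:

$$X_i\in\arg\min_{X\in U\otimes V}\|y_i-\mathcal A_iX\|,\qquad Z_i=\mathcal A_i^*(y_i-\mathcal A_iX_i).$$

Let $\bar Z=\frac1k\sum_iZ_i$. The parameters $\ell,\alpha,J$ are fixed in Appendix A.

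**Algorithm 1.** Start from any $r$-dimensional $U,V$. In each round, run Expand $J$ times and then run Prune once.

- **Expand.** Add to $V$ the top $\ell+r$ right singular vectors of $\bar ZP_{V^\perp}$. Add to $U$ a subspace $U'\subseteq U^\perp$ of dimension at most $r$ that maximizes $\sum_i\|P_{U'}Z_iP_V\|_F^2$. Do the same with rows and columns exchanged. All four updates use the old pair $(U,V)$.
- **Prune.** Among the users with $\delta_i(U,V)\le3/4$, let $I$ be the $\lceil(1-\alpha)k\rceil$ with the smallest residuals $\|y_i-\mathcal A_iX_i\|$. Replace $U,V$ by the top $r$ singular subspaces of $\frac1k\sum_{i\in I}(X_i+Z_i)$.

Every step is a least-squares or eigenvalue problem of polynomial size.

### 4.2 Theoretical results

**Theorem 1 (Below the threshold).** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Suppose that either*

*(a) $Cr$-GRIP holds with $\delta\gamma\le1/3$, or*

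*(b) $Cr$-QGRIP holds with $\delta\gamma\le1-\eta$ and $\delta\le\eta/32$.*

*Then after $T$ rounds of Algorithm 1,*

$$\operatorname{dist}(U,U^*),\ \operatorname{dist}(V,V^*)\le2^{-T}\sqrt{2r}.$$

*The same conclusion holds under $3r$-GRIP if $\delta\gamma\le1/64$.*

*Proof.* See Appendix A.

**Theorem 2 (Above the threshold).** *Assume rETH. Fix $\eta\in(0,1)$, $C\ge1$, and any $\delta>0$ that is sufficiently small in terms of $\eta$. Consider rational instances of size $\operatorname{poly}(d)$ with $\xi=1$, $\kappa\le1+\eta$ and $r=\sqrt d$, in either of these classes:*

*(a) $Cr$-GRIP holds with constant $\delta$, and $\delta\gamma\le2/3+\eta$;*

*(b) $Cr$-QGRIP holds with constant $\delta$, and $\delta\gamma\le1+\eta$.*

*For neither class is there a randomized algorithm that runs in time $d^{\,o(\sqrt{\log\log d})}$ and, on every instance, outputs with probability at least $2/3$ an $r$-dimensional $\widehat U$ with $\operatorname{sim}(\widehat U,U^*)\ge\eta$.*

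*Proof.* See Appendix B.

Three consequences follow. First, the two parts (b) describe an all-or-nothing transition. For small $\delta$, crossing $\delta\gamma=1$ takes efficient algorithms from arbitrary accuracy to no guaranteed constant overlap.

Second, the barrier is purely computational. Suppose $2r$-GRIP holds with $\delta<1/2$, and some rank-$r$ pair $(U,V)$ fits all the data. By (1), some user has defect below one on $(U+U^*,V+V^*)$. Her fit equals her task, so $U=U^*$ and $V=V^*$.

Third, no user in the hard instances for (b) is degenerate. Each has defect at most $\delta$ on $(U^*,V^*)$, and could recover her task immediately if told the shared subspaces.

### 4.3 Isolated bicliques

The lower bound rests on the following structure.

**Definition.** Let $d=r^2$ be a power of four, and let $E\subseteq\mathbb F_2^{\log d}\times\mathbb F_2^{\log d}$. We say that $E$ *$\varepsilon$-isolates* a subspace $S$ of size $r$ if:

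- $S\times S^\perp\subseteq E$, and
- $F=E\setminus(S\times S^\perp)$ has at most $\varepsilon r^2$ edges in every $r\times r$ rectangle.

**Proposition 3.** *Fix $\varepsilon>0$. There is a randomized algorithm that maps a 3-CNF with $n$ clauses, in time $\operatorname{poly}(d)$, to a graph $E$ with $\log d=\Theta(n/\sqrt{\log n})$. If the formula is satisfiable, then with probability $d^{-O(1)}$ the graph $\varepsilon$-isolates a subspace $S$ from which a satisfying assignment can be computed in time $\operatorname{poly}(d)$.*

*Proof.* See Appendix C.

## 5 Discussion

For one matrix, a small isometry constant makes recovery tractable. For many users, tractability depends on how that constant compares with the alignment of the tasks.

Our hard designs are not Gaussian, so Theorem 2 limits what can be deduced from GRIP and is not a Gaussian sample complexity bound. The hard instances have growing rank, and the time bound is only slightly superpolynomial. Theorem 1 assumes $\xi=1$. The case of fixed rank remains open, as does the exact constant in $[1/3,2/3]$ for GRIP itself.

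## A Proof of Theorem 1

Scale so that $\max_i\|M_i\|_2=1$, and hence $\sigma_r(\bar M)=1/\gamma$. For the current pair $(U,V)$, set

$$u=\|P_{U^\perp}U^*\|_F^2,\quad v=\|P_{V^\perp}V^*\|_F^2,\quad D^2=u+v,\quad B_i=M_i-P_UM_iP_V.$$

A subscript $+$ denotes the value after a step. The decomposition $B_i=M_iP_{V^\perp}+P_{U^\perp}M_iP_V$ is orthogonal, so

$$\|B_i\|_F^2\le v+\|P_{U^\perp}M_iP_V\|_F^2\le D^2. \tag{2}$$

Take $\ell=\lceil400/\eta^2\rceil r$. Take $\alpha=8\delta/3$ in case (a) and $\alpha=2\delta^2$ in case (b). All subspaces below have dimension at most $(J+2)(\ell+2r)$, and this determines $C$. By Markov's inequality, at most $\alpha k$ users have defect above $3/4$ on any such pair.

**Lemma 4.** *Let $Y\perp U\otimes V$. Let $\delta_i$ be the defect on a product space containing $U\otimes V$, $M_i$ and $Y$. Then $|\langle Z_i-M_i,Y\rangle|\le\delta_i\|B_i\|_F\|Y\|_F$.*

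*Proof.* Let $\Pi$ project onto $\mathcal A_i(U\otimes V)^\perp$, so that $Z_i=\mathcal A_i^*\Pi\mathcal A_iB_i$. For any $Y'\perp U\otimes V$ in the product space,

$$\|\Pi\mathcal A_iY'\|^2=\min_{X\in U\otimes V}\|\mathcal A_i(Y'+X)\|^2$$

lies between $(1-\delta_i)\|Y'\|_F^2$ and $(1+\delta_i)\|Y'\|_F^2$. Thus the symmetric form of $\mathcal A_i^*\Pi\mathcal A_i-I$ has norm at most $\delta_i$ on such matrices. Evaluate it at $(B_i,Y)$ and use $\langle B_i,Y\rangle=\langle M_i,Y\rangle$. ∎

**Lemma 5.** *Expand gives $D_+^2\le0.98D^2$ in case (a), and $D_+^2\le(1-\eta/4)D^2$ in case (b).*

*Proof.* Let $e$ be the supremum of $\frac1k\sum_i\delta_i\|B_i\|_F$, with the defects taken on any pair of dimension at most $Cr$. Put $Q=(\bar Z-\bar M)P_{V^\perp}$.

By Lemma 4, $|\langle Q,Y\rangle|\le e\|Y\|_F$ for all $Y$ of rank at most $\ell$. Hence $\sum_{j\le\ell}\sigma_j(Q)^2\le e^2$. Since $\bar M$ has rank $r$, we get $\sigma_{\ell+r}(\bar ZP_{V^\perp})\le e/\sqrt\ell$. Therefore

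$$\frac{\sqrt{v_+}}{\gamma}\le\|\bar MP_{V_+^\perp}\|_F=\|P_{U^*}(\bar ZP_{V^\perp}-Q)P_{V_+^\perp}\|_F\le e\sqrt{r/\ell}+e\le\Big(1+\frac\eta{20}\Big)e. \tag{3}$$

In case (a), (1) and (2) give $e\le2\delta D$. So $v_+\le0.49D^2$, and the same holds for $u_+$.

In case (b), put $c^2=\frac1k\sum_i\|P_{U^\perp}M_iP_V\|_F^2$. Cauchy–Schwarz and (2) give $e^2\le\delta^2(v+c^2)$, so (3) yields

$$v_+\le(1-\eta)(v+c^2).$$

For any $W\subseteq U^\perp$ of dimension at most $r$, Lemma 4 bounds the quadratic mean of $\|P_W(Z_i-M_i)P_V\|_F$ by $\delta D$. Comparing the maximizer $U'$ with $W=\operatorname{span}(P_{U^\perp}U^*)$ gives

$$c-2\delta D\le\Big(\frac1k\sum_i\|P_{U'}M_iP_V\|_F^2\Big)^{1/2}\le\|P_{U'}U^*\|_F\le\sqrt{u-u_+}.$$

Thus $c^2\le u-u_++8\delta D^2$, and $v_+\le(1-\eta)\big((1+8\delta)D^2-u_+\big)$. Adding the symmetric inequality gives

$$D_+^2\le\frac{2-2\eta}{2-\eta}(1+8\delta)D^2\le(1-\eta/4)D^2.\qquad∎$$

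**Lemma 6.** *If the mean defect is always at most $\bar\delta$ and $\alpha\gamma<1$, then Prune gives $D_+\le15\bar\delta\gamma D/(1-\alpha\gamma)$.*

*Proof.* Let $\delta_i$ be the defect on $(U+U^*+U_+,\,V+V^*+V_+)$. At least $\lceil(1-\alpha)k\rceil$ users have $\delta_i\le3/4$, and their residuals are at most $\sqrt{7/4}\,D$. Every user in $I$ therefore obeys this residual bound.

For $i\in I$, put $R_i=M_i-X_i$. The matrix $B_i-R_i$ lies in $U\otimes V$, and its image under $\mathcal A_i$ is an orthogonal projection of $\mathcal A_iB_i$. Hence $\frac14\|B_i-R_i\|_F^2\le(1+\delta_i)D^2$, and so $\|R_i\|_F^2\le(5+4\delta_i)D^2$.

Now $X_i+Z_i-M_i=(\mathcal A_i^*\mathcal A_i-I)R_i$. Consider its inner product with a unit matrix in the enlarged product space.

- If $\delta_i\le1$, it is at most $\delta_i\|R_i\|_F\le3\delta_iD$.
- If $\delta_i>1$, the residual bound makes it at most $\big(\sqrt{7/4}\sqrt{1+\delta_i}+\sqrt{5+4\delta_i}\big)D\le5\delta_iD$.

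Let $\widehat M=\frac1k\sum_{i\in I}(X_i+Z_i)$ and $M_I=\frac1k\sum_{i\in I}M_i$. Let $M_+$ be the best rank-$r$ approximation of $\widehat M$. By its optimality,

$$\|M_+-M_I\|_F^2\le2\langle\widehat M-M_I,M_+-M_I\rangle\le10\bar\delta D\|M_+-M_I\|_F.$$

Since $\sigma_r(M_I)\ge1/\gamma-\alpha$, both $\sqrt{u_+}$ and $\sqrt{v_+}$ are at most $10\bar\delta D/(1/\gamma-\alpha)$. ∎

In both cases of the theorem, Lemma 6 gives $D_+\le90D$. Choose $J=J(\eta)$ so that $J$ expansions divide $D$ by $180$. Each round then halves $D$, and initially $D\le\sqrt{2r}$.

If $\delta\gamma\le1/64$, take $J=0$ and $\alpha=8\delta/3$. Lemma 6 alone then halves $D$, using only subspaces of dimension $3r$. ∎

## B Proof of Theorem 2

Let $\beta$ be a small dyadic number, to be chosen from $\delta$. In this appendix, $o(1)$ denotes a quantity that vanishes as $\beta\to0$. Apply Proposition 3 with

$$\varepsilon=\min\{\eta^2/4,\ \beta^4/(288C^4)\}$$

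to a sufficiently large formula. Suppose that $E$ $\varepsilon$-isolates $S$, and put $\mathcal B=S\times S^\perp$. By convexity, for weights $p_a,q_b\in[0,1]$ with total masses at most $C'r$, where $C'\ge1$,

$$\sum_{(a,b)\in F}p_aq_b\le C'^2\varepsilon r^2. \tag{4}$$

### B.1 The measurements

Index matrix entries by pairs $e=(a,b)$. Define

$$\omega(e,e')=a\cdot b'+a'\cdot b,\qquad \mathcal F_{ee'}=(-1)^{\omega(e,e')}/r^2 .$$

The operator $\mathcal F$ is symmetric and orthogonal, and $\mathcal F\mathbf 1_{\mathcal B}=\mathbf 1_{\mathcal B}$. Write $X_E$ for $X$ with its entries outside $E$ set to zero, and define

$$\mathcal A_0(X)=\Big(\tfrac12(I-\mathcal F)X_E,\ \ \tfrac12(I-\mathcal F)X_E,\ \ X-X_E,\ \ \tfrac1r\textstyle\sum_{e\in E}X_e\Big).$$

Then $\mathcal A_0(\mathbf 1_{\mathcal B})=(0,0,0,r)$. Expanding the squares gives $\mathcal A_0^*\mathcal A_0=I+\Delta$, where

$$\Delta_{ee'}=\frac2{r^2}\,\mathbf 1\{e,e'\in E,\ \omega(e,e')=1\}.$$

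Since $\omega$ vanishes on $\mathcal B\times\mathcal B$, a nonzero entry of $\Delta$ requires $e\in F$ or $e'\in F$.

Draw one uniform binary matrix $Q$, and put $\Sigma_{ab}=(-1)^{a^\top Qb}$. With probability at least $1/4$, this bilinear form is nondegenerate on $S\times S^\perp$. We condition on that event. The restriction $\Sigma_{\mathcal B}$ is then an $r\times r$ Hadamard matrix.

Generate $k=d^{20}$ users independently, as follows. Draw independent uniform signs $\rho_a,\rho'_b$ and independent $\zeta_{ab}\sim\operatorname{Bernoulli}(\beta)$. Let $\sigma_{ab}=1$ if $\zeta_{ab}=1$, and $\sigma_{ab}=\rho_a\rho'_b$ otherwise. With $\circ$ denoting the entrywise product, set

$$W_i=\Sigma\circ(\sigma-\beta),\qquad \mathcal A_i(X)=\mathcal A_0(W_i\circ X),\qquad M_i=\frac{\Sigma_{\mathcal B}\circ(\sigma+\beta)}{1-\beta^2}.$$

We have $W_i\circ M_i=\mathbf 1_{\mathcal B}$, so every user observes $y_i=(0,0,0,r)$. The maps and observations can therefore be computed from $E$ alone. Padding with zero measurements to $N=4d^2$ makes all the $G^i_j$ rational.

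### B.2 Isometry

Let $D_i$ denote entrywise multiplication by $W_i$. Then

$$\mathcal A_i^*\mathcal A_i-I=(D_i^2-I)+D_i\Delta D_i,\qquad\|D_i^2-I\|_2\le2\beta+\beta^2. \tag{5}$$

Let $P$ project onto $U\otimes V$, where $U,V$ have dimension at most $Cr$. Its diagonal is $P_{ee}=p_aq_b$, where $p,q$ are the diagonals of $P_U,P_V$. We have

$$\|PD_i\Delta D_iP\|_F^2=\sum_{e_1,\dots,e_4}\Big(\prod_{j=1}^4(W_i)_{e_j}\Big)\Delta_{e_1e_2}P_{e_2e_3}\Delta_{e_3e_4}P_{e_4e_1}. \tag{6}$$

The product of the four weights has absolute value at most $2$. Its expectation is zero if some row or column index occurs exactly once, as one sees by averaging over the corresponding sign and $\zeta$.

So a contributing quadruple has rows $a,a,a',a'$ and columns $b,b,b',b'$ in some order. Moreover, $e_1$ or $e_2$ lies in $F$, and we name that entry $(a,b)$. Each choice of $(a,b,a',b')$ accounts for at most $2\cdot3\cdot3=18$ quadruples. For each of them, $|P_{e_2e_3}P_{e_4e_1}|\le p_ap_{a'}q_bq_{b'}$ because $P\succeq0$. By (4), the expectation of (6) is at most

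$$18\cdot2\cdot\frac4{r^4}\cdot C^2\varepsilon r^2\cdot(Cr)^2=144C^4\varepsilon.$$

By Hoeffding's inequality, with high probability all $d^8$ empirical fourth moments of the weights are within $d^{-9}$ of their expectations. On this event, simultaneously for all $U,V$,

$$\frac1k\sum_i\|PD_i\Delta D_iP\|_F^2\le144C^4\varepsilon+\frac1d\le\beta^4. \tag{7}$$

By (5) and (7), $Cr$-QGRIP holds with constant $2\beta+2\beta^2$. On matrices supported in $\mathcal B$, the quadratic form of $D_i\Delta D_i$ vanishes for every user.

### B.3 Conditioning and alignment

Direct substitution gives

$$(1-\beta^2)M_i=(1-\beta)\operatorname{diag}(\rho)\,\Sigma_{\mathcal B}\operatorname{diag}(\rho')+2\beta\Sigma_{\mathcal B}+\Xi,$$

where $\Xi_{ab}=\Sigma_{ab}(1-\rho_a\rho'_b)(\zeta_{ab}-\beta)$ on $\mathcal B$. Given the signs, these entries are independent and centered, with sub-Gaussian norm $O(1/\sqrt{\log(1/\beta)})$.

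An $r\times r$ matrix with independent centered entries of sub-Gaussian norm at most $K$ has spectral norm $O(K\sqrt r)$, except with probability $2e^{-r}$ (Vershynin, 2018, Theorem 4.4.5). So with high probability, every $M_i$ has $r$ nonzero singular values, all equal to $(1+o(1))\sqrt r$. Hence $U^*=\mathbb R^S$, $V^*=\mathbb R^{S^\perp}$ and $\kappa=1+o(1)$.

Also, $\mathbb EM_i=2\beta\Sigma_{\mathcal B}/(1-\beta^2)$. With high probability, $\bar M$ is entrywise within $d^{-9}$ of this matrix. Therefore $\gamma=(1+o(1))/(2\beta)$.

*Class (b).* Choose $\beta=(1+o(1))\delta/2$ with $2\beta+2\beta^2\le\delta$. Then $\delta\gamma=1+o(1)$.

*Class (a).* Divide all the maps and observations by $1-\beta$. The diagonal term in (5) now has spectrum in $[0,4\beta+O(\beta^2)]$. Add users with $\mathcal A_i=0$ and $M_i=\Sigma_{\mathcal B}$, until they form a $4\beta+O(\beta^2)$ fraction of all users.

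Up to the error in (7), the old users can only increase squared norms and the new users can only decrease them. So GRIP holds with constant $4\beta+O(\beta^2)$. Meanwhile $\sigma_r(\bar M)=(6\beta+O(\beta^2))\sqrt r$. A suitable $\beta=(1+o(1))\delta/4$ gives GRIP with constant $\delta$ and $\delta\gamma=2/3+o(1)$.

### B.4 Decoding

Suppose $\operatorname{sim}(\widehat U,U^*)\ge\eta$. The diagonal $p$ of $P_{\widehat U}$ has total mass $r$, of which at least $\eta^2r$ lies on $S$. Define

$$\widehat T=\Big\{b:\sum_{a:(a,b)\in E}p_a\ge\eta^2r\Big\}\supseteq S^\perp .$$

By (4), every subset of $\widehat T\setminus S^\perp$ of size at most $r$ has size at most $\varepsilon r/\eta^2\le r/4$. Hence $|\widehat T\setminus S^\perp|\le r/4$.

It follows that $|\widehat T\cap(\widehat T+b)|$ is at least $r$ for $b\in S^\perp$, and at most $r/2$ otherwise. This recovers $S$, and with it a satisfying assignment.

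Now run the supposed algorithm with a clock, and verify the decoded assignment. On a satisfiable formula, one trial succeeds with probability $d^{-O(1)}$. Since $\log d=O(n/\sqrt{\log n})$, repeating $d^{O(1)}$ times decides satisfiability in time subexponential in $n$. This contradicts rETH. ∎

## C Proof of Proposition 3

We encode an assignment as a permutation, and the permutation as a subspace. We then isolate that subspace with a graph product.

### C.1 From formulas to permutations

**Lemma 7.** *From a 3-CNF with $n$ clauses, one can sample in polynomial time three equations $A_j\Pi B_j=C_j$ over $\mathbb F_2$ in an unknown $m\times m$ permutation matrix $\Pi$, where $m=\Theta(n/\sqrt{\log n})$. Every solution yields a satisfying assignment in polynomial time. If the formula is satisfiable, there is exactly one solution with probability $2^{-O(m)}$.*

*Proof.* Let $g=\lfloor c\sqrt{\log n}\rfloor$ for a small constant $c$. Split the clauses into $\lceil n/g\rceil$ *blocks* of size at most $g$. For each variable, join the blocks containing it by a path of *links*. There are at most $3n$ links, and at most $6g$ meet any one block.

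Split the links into at most $\lceil3n/g\rceil$ *batches* of size at most $g$. A batch *touches* the endpoints of its links.

Color the links so that each link differs from every other link that meets a block touched by its batch. Each link imposes at most $12g^2$ constraints. The conflict graph is therefore $24g^2$-degenerate, and $w=24g^2+1$ colors suffice.

Call the blocks and batches *positions*, and let $m=\Theta(n/g)$ be their number. Give each position a list of words in $\mathbb F_2^w$:

- A block has one word for each local assignment satisfying its clauses. For each incident link, the word records that link's variable in the coordinate given by the link's color. Its other coordinates are zero.
- A batch has all the words that vanish on the colors of its links.

Require the word of each batch to be the sum of the words of the blocks it touches. In the coordinate of one of its links, only the link's two endpoints contribute to that sum. So words can be chosen subject to these equations exactly when the local assignments can be made to agree, that is, when the formula is satisfiable. Write the equations as $A_2Z=0$, where the rows of $Z$ are the chosen words.

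After renaming variables locally, each list has a description of $O(g\log g)$ bits. For small $c$, there are thus at most $2^{O(g^2)}\le m$ pairs consisting of a description and a word in its list. Guess the multiset of the $m$ pairs used by a solution. There are at most $4^m$ possibilities.

Let the rows of $B_1$ and $B_2$ hold the guessed descriptions and words. Let $C_1$ list the descriptions of the positions in order. The first two equations are

$$\Pi B_1=C_1,\qquad A_2\Pi B_2=0.$$

Every solution gives valid words. After a correct guess, the solution set $\mathcal P$ is nonempty.

For the third equation, choose $h\in[m]$ uniformly. Then choose uniform matrices $A_3,B_3,C_3$ of sizes $h\times m$, $m\times h$ and $h\times h$. With probability $1/m$, $h$ is the least integer with $h\ge9\log m$ and $2^{h^2}\ge8|\mathcal P|$. Assume this holds.

If $\Pi-\Pi'$ has rank $j$, then $A_3(\Pi-\Pi')B_3$ is a sum of $j$ independent outer products of uniform vectors. By Fourier inversion, it vanishes with probability

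$$p(j)=2^{-h^2}\sum_{Q\in\mathbb F_2^{h\times h}}2^{-j\operatorname{rank}Q}.$$

There are at most $2^{2hi}$ matrices of rank $i$, so $p(j)\le2^{1-h^2}$ for $j\ge2h+1$. For smaller $j$, Jensen's inequality gives

$$p(j)\le p(2h+1)^{j/(2h+1)}\le2^{-hj/3}\le m^{-3j}.$$

If $\Pi-\Pi'$ has rank $j$, then $\Pi^{-1}\Pi'$ has $m-j$ cycles and is a product of $j$ transpositions. So at most $m^{2j}$ permutations $\Pi'$ have this property.

Hence a fixed $\Pi\in\mathcal P$ shares its value $A_3\Pi B_3$ with another solution with probability at most $\sum_{j\ge1}m^{-j}+1/4\le1/2$. Exactly one solution therefore has the value $C_3$ with probability at least $|\mathcal P|2^{-h^2-1}$. By the minimality of $h$, this is $2^{-O(m)}$. ∎

### C.2 From permutations to subspaces

**Lemma 8.** *Suppose the system of Lemma 7 has a unique solution. Put $s=7m$ and $\Omega=\mathbb F_2^{2s}$. From the system, one can construct in time $2^{O(s)}$ a graph $G\subseteq\{(a,b)\in\Omega^2:a\cdot b=0\}$ with the following properties.*

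1. *There is an $s$-dimensional subspace $H$, from which the solution can be read off, with $H\times H^\perp\subseteq G$.*
2. *For every other subspace $K$ of dimension at least $s$, the density of $G$ in $K\times K^\perp$ is below $0.99$.*

*Proof.* Delete dependent equations so that $A_j$ has full row rank $m_j\le m$. Define subspaces of $\mathbb F_2^{2m}$ by

$$\Gamma_\Pi=\{(z,\Pi^\top z)\},\qquad Y_j=\{(A_j^\top x,z'):B_j^\top z'=C_j^\top x\}.$$

Then $\Gamma_\Pi^\perp=\Gamma_\Pi$. Also $\dim(\Gamma_\Pi\cap Y_j)\le m_j$, with equality exactly when $A_j\Pi B_j=C_j$. Fix any $Y_4\subseteq\mathbb F_2^{6m}$ of dimension $6m-m_1-m_2-m_3$.

For $z\in\mathbb F_2^{2m}$, let $\operatorname{wt}(z)$ be the Hamming weight of its first half minus that of its second half. Write $a=(a^0,\dots,a^4)\in(\mathbb F_2^{2m})^4\times\mathbb F_2^{6m}=\Omega$, and similarly for $b$. Put $(a,b)$ in $G$ when all of these tests pass:

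- $a^j\cdot b^j=0$ for $0\le j\le4$;
- $\operatorname{wt}(a^0)=\operatorname{wt}(b^0)=0$;
- $a^j\cdot b^0=0$ for $1\le j\le3$, and $a^j\in Y_j$ for $1\le j\le4$.

For the solution $\Pi$, property 1 holds with $H=\Gamma_\Pi\oplus\bigoplus_{j=1}^3(\Gamma_\Pi\cap Y_j)\oplus Y_4$.

Now let $G$ have density at least $0.99$ in $K\times K^\perp$. A nonzero $i$-linear form over $\mathbb F_2$ is nonzero with probability at least $2^{-i}$. So all the linear and bilinear tests hold identically on $K\times K^\perp$. The first group of tests forces $K=K_0\oplus\dots\oplus K_4$. The third gives $K_j\subseteq K_0\cap Y_j$ for $1\le j\le3$, and $K_4\subseteq Y_4$.

Draw $z,z',z''$ uniformly from $K_0$. With probability at least $0.93$, $\operatorname{wt}$ vanishes on all seven of their nonempty sums. By inclusion–exclusion, it then vanishes on the entrywise products $z\circ z'$ and $z\circ z'\circ z''$. Since $0.93>7/8$, the forms $\sum_iz_iz'_i$ and $\sum_iz_iz'_iz''_i$ vanish identically on $K_0$ modulo $2$. The same argument applies to $K_0^\perp$.

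Hence $K_0=K_0^\perp$, and $K_0$ is closed under entrywise products. It is therefore spanned by the indicators of $m$ disjoint nonempty sets of even size, and these must be pairs. If some pair lay within one half, $\operatorname{wt}$ would vanish on at most half of $K_0$. So $K_0=\Gamma_{\Pi'}$ for some permutation $\Pi'$.

Thus $\dim K\le s$. Equality forces $\Pi'$ to solve the system, and then $K=H$. ∎

### C.3 A one-step inequality

**Lemma 9.** *Let $G'\subseteq\{(a,b):a\cdot b=0\}$ have density below $0.99$ in $K\times K^\perp$ for every subspace $K\subseteq\Omega$ of dimension at least $s$. Let $L$ exceed an absolute constant, and put $\lambda=L^{-2}$ and $\theta=L^{-16}$. For independent $a\sim\mu$ and $b\sim\nu$, write $x=\log(1/\mu(a))-s$ and $y=\log(1/\nu(b))-s$. Then*

$$\mathbb E\Big[\mathbf 1\{(a,b)\in G',\ x\le L,\ y\le L\}\,2^{\theta((1+\lambda)x+y)}\Big]\le1-L^{-19}.$$

*Proof.* The integrand is at most $1+3\theta L$. So we may assume that $(a,b)\notin G'$ has probability below $L^{-14}$.

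Let $\mathcal X$ be the set of $a$ with $x\le L$ whose non-neighbors have $\nu$-mass at most $L^{-7}$. By Markov's inequality, $\Pr[x\le L,\ a\notin\mathcal X]\le L^{-7}$. We may therefore assume $\mathcal X\ne\emptyset$.

Let $\mathcal Y$ be the set of $b$ adjacent to at least a $1-L^{-3}$ fraction of $\mathcal X$. Then $\nu(\mathcal Y)\ge1-L^{-4}$, so

$$\pi:=\Pr[x\le L,\ (a,b)\notin\mathcal X\times\mathcal Y]\le2L^{-4}.$$

Put $u=\log|\mathcal X|-s\le L$ and $v=\log|\mathcal Y|-s$. We claim that

$$(1+\lambda)u+v\le-\lambda/2. \tag{8}$$

Suppose not. Then $u+v\ge-2/L$. Let $\phi(b)$ be the average of $(-1)^{a\cdot b}$ over $a\in\mathcal X$. On sums of at most three elements of $\mathcal Y$, we have $\phi\ge1-6L^{-3}$. By Parseval's identity, the number of such sums is at most

$$(1+O(L^{-3}))\,2^{2s}/|\mathcal X|\le(1+O(1/L))\,|\mathcal Y|.$$

In particular, $u+v\le O(L^{-3})$.

Let $Q$ be the set of sums of at most two elements of $\mathcal Y$. For $z,z'\in Q$, the bound above forces $z+\mathcal Y$ and $z'+\mathcal Y$ to intersect, so $z+z'\in Q$. Thus $Q$ is a subspace. (This is the classical small-doubling argument of Freiman.)

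Put $K=Q^\perp$. Averaging $\phi$ over $Q$ shows that $K$ contains a $1-O(L^{-3})$ fraction of $\mathcal X$. Also $|K|\le2^{2s}/|\mathcal Y|\le(1+O(1/L))|\mathcal X|$. So $G'$ has density $1-O(1/L)$ in $K\times K^\perp$, which forces $\dim K\le s-1$. Then $u\le-1+O(L^{-3})$, and $(1+\lambda)u+v\le-\lambda+O(L^{-3})$. This contradiction proves (8).

By Hölder's inequality, $\sum_{a\in\mathcal X}\mu(a)^{1-\tau}\le\mu(\mathcal X)^{1-\tau}|\mathcal X|^\tau$ for $\tau\in(0,1)$, and likewise for $\mathcal Y$. With (8), the contribution of $\mathcal X\times\mathcal Y$ is at most $(1-\pi)^{1-2\theta}2^{-\theta\lambda/2}$. The whole expectation is therefore at most

$$(1-\pi)^{1-2\theta}2^{-\theta\lambda/2}+\pi(1+3\theta L)\le1-\theta\lambda/8+5\theta L\pi\le1-L^{-19}.\qquad∎$$

### C.4 Amplification

Take $G$ and $H$ from Lemma 8, and let $t$ be a large constant. Join $\mathbf a,\mathbf b\in\Omega^t$ in $E$ when $(a_i,b_j)\in G$ for all $i,j$. Put $S=H^t$, $r=2^{st}$ and $d=r^2$. Then $S\times S^\perp\subseteq E$.

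We show that the other edges have density $O(1/t)$ in every $r\times r$ rectangle, with an absolute implied constant. Together with Lemmas 7 and 8, this proves Proposition 3.

Let $\mathbf a,\mathbf b$ be independent and uniform on the two sides of the rectangle. Each $\mathbf b\notin S^\perp$ has at most $2^{-t}r$ neighbors in $S$, so the edges of $F$ with $\mathbf a\in S$ contribute at most $2^{-t}$.

The graph $E$ is invariant under permuting the coordinates of $\mathbf a$. By a union bound, it suffices to prove, for every rectangle, that

$$\Pr[(\mathbf a,\mathbf b)\in E,\ a_1\notin H]=O(t^{-2}). \tag{9}$$

Define

$$x_i=\log\frac1{\Pr(a_i\mid a_{<i})}-s,\qquad y_j=\log\frac1{\Pr(b_j\mid b_{<j})}-s.$$

Both sides of the rectangle have size $2^{st}$, so $\sum_ix_i=\sum_jy_j=0$. Put $L=\lceil\log^3t\rceil$ and $q=\lceil2\log t\rceil$.

**Case 1: all $x_i,y_j\le L$.** Condition on $a_1\notin H$ and on $b_1$. The graph $G'=\{(a,b)\in G:a_1\cdot b=0\}$ has density $1/2$ in $H\times H^\perp$, so Lemma 9 applies to it. On the event in (9), $(a_i,b_i)\in G'$ for every $i$.

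The weights $2^{\theta((1+\lambda)x_i+y_i)}$ have product $1$, and the first is at most $2$. Apply Lemma 9 conditionally at steps $t,t-1,\dots,2$. This case contributes at most $2(1-L^{-19})^{t-1}=O(t^{-2})$.

**Case 2: the largest of the $x_i,y_j$ exceeds $L$.** Here we use only that $a_i\cdot b_j=0$ for all $i,j$. By symmetry, we may suppose that some $x_i$ attains the maximum.

Let $i$ be the first maximizer of $x$, and let $h=\lceil x_i\rceil>L$. The $y_j$ sum to zero and are at most $h$. So at least $t/3$ of them are at least $-h/2$. Let $J$ consist of the first $q$ such indices.

Let $f_{i,h}(\mathbf a)$ indicate that $\mathbf a$ produces the pair $(i,h)$. Let $g_{h,J}(\mathbf b)$ indicate that $\mathbf b$ produces the set $J$ at level $h$. This case contributes at most

$$\sum_{i,\,h>L,\,J}2^{-q}\sum_{J'\subseteq J}\mathbb E\Big[f_{i,h}\,g_{h,J}\,(-1)^{a_i\cdot\sum_{j\in J'}b_j}\Big].$$

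The terms with $J'=\emptyset$ sum to at most $2^{-q}$. For $J'\neq\emptyset$, consider the sub-probability measures

$$\mu(a)=\Pr[f_{i,h}=1,\ a_i=a],\qquad \nu(b)=\Pr\Big[g_{h,J}=1,\ \sum_{j\in J'}b_j=b\Big].$$

Conditioning on $a_{<i}$ gives $\mu\le2^{-s-h+1}$. Conditioning on $b_{<\max J'}$ gives $\nu\le2^{-s+h/2}$. The matrix $((-1)^{a\cdot b})$ has spectral norm $2^s$, so each remaining expectation has absolute value at most

$$2^s\|\mu\|_2\|\nu\|_2\le2^{1/2-h/4}.$$

The total is at most $2^{-q}+t^{q+1}\sum_{h>L}2^{1/2-h/4}=O(t^{-2})$.

This proves (9). Taking $t$ large in terms of $\varepsilon$ completes the proof of Proposition 3. ∎
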